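# Total Variation Mixing in Stochastic Gradient Descent without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with a constant step size is a Markov chain, and its convergence in Wasserstein distance is well understood. Whether the last iterate still carries evidence about the initialization, or about an old training example, is a question about total variation. The existing ergodicity theorems for SGD in this distance assume that the gradient noise has a density component, and they leave the rate unspecified. We give explicit rates without that assumption. For smooth losses and data with a continuous component satisfying a Poincaré inequality, the sampling noise of SGD hides the past as well as injected Gaussian noise at its smallest variance. The bound has the optimal leading constant in Hellinger distance. It holds after a delay that is governed by the anisotropy of the noise and is otherwise logarithmic in the dimension. It covers strongly convex, convex and non-convex losses, including cases where every one-step transition is singular. The proof steers an auxiliary run of SGD by reweighting its data.

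## 1 Introduction

Many large models are trained by a single pass of SGD over a stream of data. Examples seen early in the stream become harder to detect as training continues (Jagielski et al., 2023), and the persistence of the initialization has been studied in the same spirit (Das et al., 2026). Both phenomena concern two runs that are in different states at some time and then continue on fresh data. The best advantage that a test can have in telling their outputs apart is the total variation (TV) distance between the two output laws.

For strongly convex losses, the two laws approach each other geometrically in Wasserstein distance (Dieuleveut et al., 2020). This does not control TV, since nearby laws can have disjoint supports. Yu et al. (2021) and Merad and Gaïffas (2023) prove geometric ergodicity in TV by drift and minorization. They require the gradient noise to have a density component on the whole parameter space, and they obtain no explicit rate. Merad and Gaïffas point out this gap. Jagielski et al. (2023) propose sampling randomness as the cause of forgetting, and prove this for Gaussian mean estimation. Sharp general bounds are known when isotropic Gaussian noise is *added* to the gradients (Feldman et al., 2018; Altschuler and Talwar, 2022; 2023).

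We show that the sampling noise alone gives the same bounds, after a delay. There are two obstacles. First, Gaussian arguments close the gap between two runs by translating the noise, and sampling noise cannot in general be translated. In linear regression with a finite design, for example, the gradient lies on a finite union of lines, so a generic translate of its law is singular. Second, the update for an individual example may expand distances even when the population risk is strongly convex.

Our starting point is the analysis of private zeroth-order optimization by Chien, Chen and Li (2025). They place an auxiliary process between the two runs being compared. It is close to one run in a divergence, and it coincides with the other outside a small failure event. The random update then only needs to be Lipschitz on the one pair of points being followed. Their process moves by translating injected Gaussian noise, including an isotropic component.

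We keep this architecture and change how the process moves. We slightly reweight the law of its data so that its mean gradient shifts by a prescribed vector. The cost depends only on the gradient covariance. A Poincaré inequality lets us realize the reweighting as a small displacement of each example, so the two runs stay coupled. This makes their distance exponentially small, and a multi-step smoothing argument then merges them exactly.

**Our contributions.**

- *A Gaussian bound for non-Gaussian noise.* Theorem 3.2 bounds the Hellinger distance between two runs by the corresponding Gaussian expression, with leading constant arbitrarily close to the optimal one.
- *Explicit mixing times.* For strongly convex risks, SGD mixes in TV at its Wasserstein rate, up to an additive delay. Some delay is necessary.
- *Forgetting beyond mean estimation.* An example becomes undetectable at a geometric rate for strongly convex risks and at rate $T^{-1/2}$ for convex losses. For non-convex losses, the $T^{-1/2}$ rate holds down to a floor of order $\sqrt\eta$, where $\eta$ is the step size.

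The appendices contain the remaining proofs and two examples.

## 2 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Statistical Distances

For laws with densities $p,p'$ against a common measure, let
$$\mathrm{TV}=\tfrac12\int|p-p'|,\qquad \mathrm{Hel}^2=\int(\sqrt p-\sqrt{p'})^2 .$$
Both are metrics, and both are non-increasing under Markov kernels. They satisfy $\mathrm{TV}\le\mathrm{Hel}\le\sqrt2$.

### 2.2 Stochastic Gradient Descent

We study the recursion
$$W_{t+1}=\psi(W_t,z_t),\qquad \psi(w,z)=w-\eta\, g(w,z),\qquad z_t\overset{\text{i.i.d.}}{\sim}P. \tag{1}$$
The main case is $g=\nabla_w\ell$, although $g$ need not be a gradient. The iterates lie in a closed convex set $\mathcal W\subseteq\mathbb R^d$ that every update maps into itself, and $\mathcal W=\mathbb R^d$ is allowed. Let $\nu_t^w$ be the law of $W_t$ when $W_0=w$.

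An example is a pair $z=(s,\xi)$, where $s$ is arbitrary and $\xi\in\mathbb R^q$ is continuous. For instance, $(s,\xi)$ can be (features, label noise), (class, features), or (index in a dataset, augmentation parameters). The dimension $q$ may be $1$.

**Assumption 2.1 (Data).** Given $s$, the variable $\xi$ has a density $p_s$ with two properties.

- *Poincaré inequality:* $\mathrm{Var}_{p_s}(f)\le\int|\nabla f|^2p_s$ for locally Lipschitz $f$.
- *Bounded variation:* $|\int p_s\operatorname{div}V|\le \mathcal I\sup|V|$ for bounded Lipschitz vector fields $V$.

Every log-concave density satisfies both conditions after rescaling. Mixtures are handled by including the component in $s$.

**Assumption 2.2 (Gradients).** The map $g$ is $C^1$ in $(w,\xi)$ on a neighborhood of $\mathcal W\times\mathbb R^q$. On $\mathcal W\times\mathbb R^q$, the derivatives $H=\partial_wg$ and $A=\partial_\xi g$ are $K$-Lipschitz, with $\|H\|\le L$ and $\|A\|\le B$. For some $\sigma>0$ and every $w\in\mathcal W$,
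$$\|\mathbb EH\|\le L_1,\qquad \mathbb EH^\top H\preceq L_2^2I,\qquad \mathbb EHH^\top\preceq L_2^2I,\qquad \mathbb E\,\mathrm{Cov}(g\mid s)\succeq\sigma^2I .$$

The *anisotropy* of the noise is $\Lambda=B^2/\sigma^2$. The Poincaré inequality applied to $\langle u,g\rangle$, for each vector $u$, gives
$$\mathbb EAA^\top\succeq\sigma^2I. \tag{2}$$
In particular $\Lambda\ge1$.

**Definition 2.3 (Pointwise Lipschitz constant).** The update is *pointwise $\rho$-Lipschitz* if, for each fixed pair $w,w'\in\mathcal W$,
$$\mathbb E|\psi(w,z)-\psi(w',z)|^2\le\rho^2|w-w'|^2 .$$

If the population risk has Hessian at least $mI$, with $m$ of either sign, expanding the square shows that $\rho^2=1-2\eta m+\eta^2L_2^2$ is valid. If each loss is convex and $\eta L\le2$, then $\rho=1$ is valid. Finally, put
$$S_T=\sum_{t=1}^T\rho^{-2t},\qquad \gamma_T(w,w')=\frac{|w-w'|}{\eta\sigma\sqrt{S_T}} .$$

## 3 Total Variation Analysis for SGD

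We want to bound the distance between $\nu_t^w$ and $\nu_t^{w'}$. A diffusion approximation would replace the gradient noise by a Gaussian with the same covariance, but such approximations are usually justified only in weak metrics. *When does the Gaussian prediction hold against all tests?*

### 3.1 Three Noises with the Same Covariance

**Theorem 3.1 (Baselines).** Let $g(w,z)=mw-\sigma X$, and suppose $\rho=1-\eta m>0$. In each case below, $X$ has mean zero and covariance $I$.

(a) If $X\sim\mathcal N(0,I)$, then $\mathrm{Hel}^2(\nu_T^w,\nu_T^{w'})=2-2\exp(-\gamma_T^2/8)$.

(b) Let $X=\sqrt d\,\xi e_s$, where $d\ge2$, $s$ is uniform on $\{1,\dots,d\}$, and $\xi\sim\mathcal N(0,1)$ is independent of $s$. Here $\Lambda=d$. If $w,w'$ differ in every coordinate and $\mathrm{TV}(\nu_t^w,\nu_t^{w'})\le\delta\le\frac12$, then $t\ge(\Lambda-1)\log(d/(2\delta))$.

(c) If $X$ is uniform on $\{\pm1\}^d$, then for almost every pair $w,w'$ we have $\mathrm{TV}(\nu_t^w,\nu_t^{w'})=1$ for all $t$.

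Part (a) sets the target $\mathrm{Hel}\approx\gamma_T/2$. Part (b) shows that a delay is unavoidable, however close $w$ and $w'$ are. Part (c) shows that the covariance alone is insufficient without a continuous component.

### 3.2 Mixing and Forgetting for General Data

Let $\Theta=2+d+q+\mathcal I+K+B+\sigma^{-1}+\eta+\eta^{-1}$. This quantity appears only inside logarithms.

**Theorem 3.2 (Main bound).** Suppose that Assumptions 2.1 and 2.2 hold and that the update is pointwise $\rho$-Lipschitz. Let $\varepsilon\in(0,\frac1{30}]$, and assume
$$\eta L\le\tfrac12,\qquad \eta L_2\sqrt\Lambda\le\varepsilon,\qquad \rho\le1+\varepsilon^2/\Lambda .$$
For $\delta\in(0,\frac12)$, define
$$T_0=\frac C\varepsilon\,\Lambda(1+\eta L_1\Lambda)\log\frac{\Theta}{\varepsilon\delta}.$$
Then for all $w,w'\in\mathcal W$, all $T\ge1$ and all $t\ge T+T_0$,
$$\mathrm{TV}(\nu_t^w,\nu_t^{w'})\le\mathrm{Hel}(\nu_t^w,\nu_t^{w'})\le\frac{1+C\varepsilon}{2}\cdot\frac{|w-w'|}{\eta\sigma\sqrt{S_T}}+\delta .$$

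The constant $\frac12$ cannot be lowered. To see this, take Theorem 3.1(a) with $m=0$, $\delta\ll\gamma_T\ll1$ and $T\gg T_0$. For fixed $\varepsilon$, when $\eta L_1\Lambda=O(1)$ and $\Theta$ is polynomial in $d$, the delay is $O(\Lambda\log(d/\delta))$. This matches Theorem 3.1(b).

The next two corollaries are stated under the hypotheses of Theorem 3.2.

**Corollary 3.3 (Mixing time).** Suppose that $\rho<1$ and $\mathbb E|g(w,z)|^2<\infty$. The chain has a unique stationary law $\pi$ with finite second moment. Let $D=\int|w-w'|\,\pi(dw')$. Then $\mathrm{TV}(\nu_t^w,\pi)\le2\delta$ whenever
$$t\ \ge\ T_0+\left\lceil\frac{1}{2\log(1/\rho)}\log\Big(1+\frac{C(1-\rho^2)D^2}{\eta^2\sigma^2\delta^2}\Big)\right\rceil .$$

For an $m$-strongly convex risk, $\rho=1-\eta m+O(\eta^2)$. As $\eta\to0$, the second term scales as $1/(\eta m)$ up to its logarithm, while $T_0$ grows only logarithmically. Appendix G treats least squares with an arbitrary bounded design. With isotropic features of norm $\sqrt d$, step size $1/(30d)$ gives mixing in $\widetilde O(d)$ steps.

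**Corollary 3.4 (Forgetting one example).** Consider two runs that agree up to some step. At that step they use two arbitrary gradients of norm at most $G_0$ and remain in $\mathcal W$. They then follow (1) for at least $T+T_0$ steps. The TV distance between their outputs is at most
$$\delta+(1+C\varepsilon)\frac{G_0}{\sigma}\times\begin{cases}\rho^T\sqrt{(1-\rho^2)/(1-\rho^{2T})},&\rho<1,\\[2pt] T^{-1/2},&\rho=1,\\[2pt] \sqrt{T^{-1}+\rho^2-1},&\rho>1.\end{cases}$$

The last case applies to any risk with Hessian at least $-mI$, where $m\ge0$, once $\eta m\Lambda\le\varepsilon^2/2$. There we may take $\rho^2-1=2\eta m+\eta^2L_2^2$.

The proof of Theorem 3.2 uses three lemmas. The first two assume its hypotheses. The first is our substitute for translating a Gaussian.

**Lemma 3.5 (Shifting by reweighting).** Let $v_{\max}=\varepsilon^{3/2}\sigma/(9d\Lambda)$. For $w\in\mathcal W$ and $|v|\le v_{\max}$, there is a function $h$ with
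$$|h|\le\varepsilon,\qquad\int h\,dP=0,\qquad\int h^2dP\le\frac{|v|^2}{(1-\varepsilon)\sigma^2}.$$
There is also a coupling of $z\sim P$ and $\tilde z\sim(1+h)P$ such that
$$\mathbb E[g(w,\tilde z)-g(w,z)]=v,\qquad\mathbb E|g(w,\tilde z)-g(w,z)|^2\le4\Lambda|v|^2 .$$
Both can be chosen measurably in $(w,v)$.

The shift is exact only in expectation, so this lemma cannot by itself make two runs equal. The next lemma does so once they are very close.

**Lemma 3.6 (Local merging).** For $\delta'\in(0,\frac12)$ there are an integer $N\le C\Lambda\log(d/\delta')$ and a radius $r>0$, with $\log(1/r)\le C(1+\eta L_1\Lambda)\log(\Theta/\delta')$, such that
$$|w-w'|\le r\quad\Longrightarrow\quad\mathrm{TV}(\nu_N^w,\nu_N^{w'})\le\delta' .$$

The last lemma combines the two kinds of error along a chain of laws.

**Lemma 3.7 (Chaining).** Suppose that $\mathrm{TV}(\mu_{j-1},\tilde\mu_j)\le e_j$ and $\mathrm{Hel}(\tilde\mu_j,\mu_j)\le h_j$ for $j=1,\dots,M$. Then for every $\delta>0$,
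$$\mathrm{Hel}(\mu_0,\mu_M)\le\sum_jh_j+\delta+\frac{\sqrt2}{\delta^2}\sum_je_j .$$

**Proof of Theorem 3.2.** We first build an auxiliary process for one pair $w,w'$, and then apply it to short pieces of the segment joining them. Write $\gamma=\gamma_T(w,w')$ and $\alpha=\varepsilon/\Lambda$.

*The schedule.* Let $\tau_1,\tau_2$ be independent, with
$$\Pr(\tau_1=j)=\frac{\rho^{-2(j+1)}}{S_T}\quad(0\le j<T),\qquad\Pr(\tau_2=j)=\alpha(1-\alpha)^j\quad(j\ge0).$$
Put $q_t=\Pr(\tau_1+\tau_2=t)$, $b_t=\Pr(\tau_1+\tau_2\ge t)$ and $\alpha_t=q_t/b_t$. Then $b_0=1$ and $b_{t+1}=(1-\alpha_t)b_t$. Since $q_t=\alpha\Pr(\tau_1\le t\le\tau_1+\tau_2)$, we have $\alpha_t\le\alpha$, with equality for $t\ge T$.

The hypothesis $\rho\le1+\varepsilon\alpha$ gives $\mathbb E\rho^{\tau_2}\le(1-\varepsilon)^{-1}$. By Young's convolution inequality,
$$\sum_{t\ge0}\rho^{2(t+1)}q_t^2\le(\mathbb E\rho^{\tau_2})^2\sum_{j<T}\rho^{2(j+1)}\Pr(\tau_1=j)^2\le\frac1{(1-\varepsilon)^2S_T}. \tag{3}$$
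Set $\theta_t=\rho^2\alpha_t/(1-6\varepsilon)$, so that $\theta_t\le2\varepsilon/\Lambda$.

*The auxiliary process.* Fix $k\ge0$ and let $t_1=T+k$. Start from $W_0=w$, $\widetilde W_0=w'$ and $Z_0=1$. At step $t<t_1$, define
$$\Delta_t=W_t-\widetilde W_t,\qquad v_t=-\theta_t\Delta_t/\eta .$$
Call the step *active* if all earlier steps were active, $|Z_t-1|\le\varepsilon$, and $|v_t|\le v_{\max}$. At an active step, take $h_t$ and $(z_t,\tilde z_t)$ from Lemma 3.5 applied to $(\widetilde W_t,v_t)$. At any other step, take $h_t=0$ and $z_t=\tilde z_t\sim P$. Then set
$$W_{t+1}=\psi(W_t,z_t),\qquad\widetilde W_{t+1}=\psi(\widetilde W_t,\tilde z_t),\qquad Z_{t+1}=Z_t\,(1+h_t(\tilde z_t)).$$

Let $\mathbb Q$ be the law of this construction. Let $\mathbb P$ be the law obtained by drawing each $\tilde z_t$ from $P$, while keeping the conditional law of $z_t$ given $\tilde z_t$ and the past. Then $d\mathbb Q/d\mathbb P=Z_{t_1}$, and $|Z_t-1|\le3\varepsilon$ at all times. Under $\mathbb Q$, the process $W$ is SGD started at $w$. Under $\mathbb P$, the process $\widetilde W$ is SGD started at $w'$.

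*Contraction.* At an active step, write $\Delta_{t+1}=X+Y$, where
$$X=\psi(W_t,z_t)-\psi(\widetilde W_t,z_t),\qquad Y=\eta\big(g(\widetilde W_t,\tilde z_t)-g(\widetilde W_t,z_t)\big).$$
Condition on the past under $\mathbb Q$. Definition 2.3, Assumption 2.2 and Lemma 3.5 give
$$\mathbb E|X|^2\le\rho^2|\Delta_t|^2,\qquad\mathbb E|X-\Delta_t|^2\le\eta^2L_2^2|\Delta_t|^2,$$
$$\mathbb EY=-\theta_t\Delta_t,\qquad\mathbb E|Y|^2\le4\Lambda\theta_t^2|\Delta_t|^2 .$$
The first two bounds hold for any pair of points and imply $\rho\ge1-\varepsilon$. Expanding the square and applying Cauchy–Schwarz to $\mathbb E\langle X-\Delta_t,Y\rangle$ yields
$$\begin{aligned}\mathbb E|\Delta_{t+1}|^2&\le\big(\rho^2-2\theta_t+4\theta_t\eta L_2\sqrt\Lambda+4\Lambda\theta_t^2\big)|\Delta_t|^2\\&\le\big(\rho^2-2(1-6\varepsilon)\theta_t\big)|\Delta_t|^2\le\rho^2(1-\alpha_t)^2|\Delta_t|^2 .\end{aligned}$$
Let $O_t$ be the event that steps $0,\dots,t-1$ are active. The event $O_{t+1}$ is determined before the data of step $t$ are drawn. By induction,
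$$\mathbb E_{\mathbb Q}\big[|\Delta_t|^2\mathbf 1_{O_t}\big]\le\rho^{2t}b_t^2|w-w'|^2. \tag{4}$$
Combining (3), (4) and $\alpha_tb_t=q_t$ gives
$$\sum_{t<t_1}\mathbb E_{\mathbb Q}\big[|v_t|^2\mathbf 1_{O_t}\big]\le(1+C\varepsilon)\sigma^2\gamma^2. \tag{5}$$
Also, (3) gives $\rho^Tb_T=\rho^Tq_T/\alpha\le2/(\alpha\sqrt{S_T})$, and we have $\rho(1-\alpha)\le1-\alpha/2$. Hence
$$\mathbb E_{\mathbb Q}\big[|\Delta_{t_1}|^2\mathbf 1_{O_{t_1}}\big]\le(2\eta\sigma\gamma/\alpha)^2e^{-\alpha k}. \tag{6}$$

*The Hellinger part.* The process $Z$ is a $\mathbb P$-martingale. By orthogonality of its increments, Lemma 3.5 and (5),
$$\mathbb E_{\mathbb P}(Z_{t_1}-1)^2=\sum_{t<t_1}\mathbb E_{\mathbb Q}\Big[Z_t\int h_t^2\,dP\Big]\le(1+C\varepsilon)\gamma^2. \tag{7}$$
Fix $\delta'$, and take $N,r$ from Lemma 3.6. Let $\tilde\nu$ be the law obtained by drawing $\widetilde W_{t_1}$ under $\mathbb Q$ and then running $N$ ordinary steps. We have $(\sqrt Z-1)^2=(Z-1)^2/(1+\sqrt Z)^2$ and $Z_{t_1}\ge1-3\varepsilon$. Data processing and (7) therefore give
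$$\mathrm{Hel}(\tilde\nu,\nu^{w'}_{t_1+N})\le(1+C\varepsilon)\gamma/2. \tag{8}$$

*The total variation part.* After the first inactive step, $Z$ is constant. So on $O_{t_1}^c$, either $|Z_{t_1}-1|>\varepsilon$, or there is a $t$ at which $O_t$ holds and $|v_t|>v_{\max}$. Markov's inequality, (5), (7) and $Z\le2$ give
$$\mathbb Q(O_{t_1}^c)\le\Gamma\gamma^2,\qquad\Gamma=Cd^2\Lambda^2/\varepsilon^3 .$$
Apply Lemma 3.6 on the event $|\Delta_{t_1}|\le r$, and use (6). This gives
$$\mathrm{TV}(\nu^w_{t_1+N},\tilde\nu)\le\delta'+\Gamma\gamma^2+\Big(\frac{2\eta\sigma\gamma}{\alpha r}\Big)^2e^{-\alpha k}. \tag{9}$$

*Subdivision.* The bound (8) is linear in $\gamma$, while the failure terms in (9) are quadratic. Subdividing the segment therefore makes the failure terms negligible.

We may assume $\gamma\le3$, since $\mathrm{Hel}\le\sqrt2$. Cut the segment from $w$ to $w'$ into $M=\lceil12(2+9\Gamma)/\delta^3\rceil$ equal pieces. Take $\delta'=M^{-2}$, and let $k\ge0$ be the least integer with $(6\eta\sigma/(\alpha r))^2e^{-\alpha k}\le1$. By Lemma 3.6, $k+N\le T_0$.

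For each piece, the right side of (8) is $(1+C\varepsilon)\gamma/(2M)$, and that of (9) is at most $(2+9\Gamma)/M^2$. The TV errors thus sum to at most $\delta^3/12$. Lemma 3.7, with $\delta/2$ in place of $\delta$, proves the theorem at time $T+k+N$. Data processing extends it to all later times. ∎

**Further Remarks.** First, only one random pair of points is followed at a time. This is why a mean-square Lipschitz constant suffices, and why individual losses need not be convex.

Second, the main term depends on the noise only through $\sigma$. Its support, its shape and its dependence on the current iterate affect only the delay, the value of $\rho$ and the admissible step sizes.

Third, Corollary 3.4 is not a differential privacy guarantee. The replaced example may be adversarial, but the later examples must be random and unknown to the observer.

## 4 Related Works

**SGD as a Markov chain.** Dieuleveut et al. (2020) prove Wasserstein contraction, and Lee et al. (2026) study forgetting rates with momentum. The TV results of Yu et al. (2021) and Merad and Gaïffas (2023) were discussed in the introduction. They need less smoothness than we do, so their theorems are not special cases of ours. When the one-step kernel has a sufficiently regular density, one-shot coupling converts a Wasserstein rate into a TV rate (Roberts and Rosenthal, 2002; Madras and Sezer, 2010). That argument does not apply to mutually singular transitions, and it gives no decay when $\rho\ge1$.

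**Auxiliary processes and hidden states.** Spreading a shift over many Gaussian steps is the basis of privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022; 2023). The law of $\tau_1$ above is the usual optimal shift schedule. From Chien, Chen and Li (2025) we take the combination of a pointwise Lipschitz bound, an explicit intermediate process, and a split into a divergence term and a TV term. Earlier forms of steering by change of measure appear in Arnaudon et al. (2006) and Hairer et al. (2011).

**Smoothing by non-Gaussian noise.** For sums of independent variables, a Poincaré inequality yields convergence of Fisher information to its Gaussian value (Artstein et al., 2004; Johnson and Barron, 2004). It also yields Stein kernels (Courtade et al., 2019). Theorem 3.2 is an analogue for nonlinear recursions with singular increments. The transport inequality in Lemma 3.5 is known (Ding, 2015; Peyre, 2018; Liu, 2020), and we include a short proof by the method of Bobkov et al. (2001). Lemma 3.6 uses a regularized inverse of the Malliavin matrix, as in Hairer and Mattingly (2006), and a localized integration by parts, as in Bally and Caramellino (2014). Our addition there is the potential estimate (11), which makes the number of smoothing steps $O(\Lambda\log(d/\delta'))$.

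## Impact Statement

This work is theoretical. Its guarantees depend on assumptions about the data distribution and should not replace differential privacy where worst-case protection is required.

## A Conclusion and Future Works

After an explicit delay, the sampling noise of SGD provides the same last-iterate indistinguishability as Gaussian noise at its smallest variance. This gives quantitative TV mixing and forgetting for the unmodified algorithm.

**Future directions.** We need a uniform lower bound on the gradient covariance, which excludes interpolating models. Lemma 3.6 uses smooth invertible updates, so projections and ReLU activations are not covered. We do not know whether the factor $1+\eta L_1\Lambda$ in the delay is necessary, or whether the condition $\eta L_2\sqrt\Lambda\le\frac1{30}$ can be removed.

## B Proof of Theorem 3.1

(a) We have $\nu_T^w=\mathcal N\big(\rho^Tw,\ \eta^2\sigma^2\rho^{2T}S_T\,I\big)$. The two means are $\gamma_T$ standard deviations apart, and the formula follows.

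(b) Let $U$ count the coordinates not selected in $t$ steps, and let $x=\mathbb EU=d(1-1/d)^t$. Since $1-2/d\le(1-1/d)^2$, we have $\mathbb EU^2\le x+x^2$. Hence $\Pr(U>0)\ge x/(1+x)$.

The set $\{y:y_i=\rho^tw_i\text{ for some }i\}$ has probability at least $\Pr(U>0)$ under $\nu_t^w$, and probability zero under $\nu_t^{w'}$. So $\mathrm{TV}\le\delta$ forces $x\le2\delta$. The claim follows from $-\log(1-1/d)\le1/(d-1)$.

(c) The two supports are translates of one finite set by $\rho^tw$ and $\rho^tw'$. They are disjoint for all $t$ unless $w-w'$ lies in a countable set. ∎

## C Proofs of Corollaries 3.3 and 3.4

Using the same data in both runs shows that the transition kernel contracts the 2-Wasserstein distance by the factor $\rho$. For $\rho<1$, the Banach fixed point theorem gives $\pi$. Stationarity and Theorem 3.2 give
$$\mathrm{TV}(\nu_t^w,\pi)\le\int\mathrm{TV}(\nu_t^w,\nu_t^{w'})\,\pi(dw')\le\frac{CD}{\eta\sigma\sqrt{S_T}}+\delta .$$
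Since $S_T=(\rho^{-2T}-1)/(1-\rho^2)$, Corollary 3.3 follows.

For Corollary 3.4, condition on the history through the altered step. The two states are then at distance at most $2\eta G_0$, and Theorem 3.2 applies. For $\rho\le1$, substitute the value of $S_T$. For $\rho>1$, use
$$\frac1{S_T}=(\rho^2-1)\Big(1+\frac1{\rho^{2T}-1}\Big)\le\rho^2-1+\frac1T.\qquad∎$$

## D Proof of Lemma 3.5

Let $n(z)=g(w,z)-\mathbb E[g(w,z)\mid s]$. Given $s$, each coordinate $n_i$ is centered and $B$-Lipschitz in $\xi$. The Poincaré inequality applied to $n_i$ and then to $n_i^2$ gives $\mathbb E[n_i^2\mid s]\le B^2$ and $\mathbb E[n_i^4\mid s]\le5B^4$. Thus $\mathbb E|n|^4\le5d^2B^4$.

Put $R^2=5d^2B^4/(\varepsilon\sigma^2)$ and $n_R=n\mathbf 1_{\{|n|\le R\}}$. Then
$$\Sigma:=\mathbb E\,n_Rn_R^\top\succeq\big(\sigma^2-\mathbb E|n|^4/R^2\big)I\succeq(1-\varepsilon)\sigma^2I .$$
Define
$$h=\big\langle\Sigma^{-1}v,\ n_R-\mathbb E[n_R\mid s]\big\rangle .$$
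We have $\mathbb E[h\mid s]=0$, $\mathbb E[hn]=v$ and $\mathbb Eh^2\le v^\top\Sigma^{-1}v$. Moreover, $|h|\le2Rv_{\max}/((1-\varepsilon)\sigma^2)\le\varepsilon$.

The laws $P$ and $(1+h)P$ have the same $s$-marginal. Couple them by using the same $s$, together with an optimal quadratic coupling of $p_s$ and $(1+h)p_s$. Optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22). We claim that
$$\mathbb E\big[|\xi-\tilde\xi|^2\mid s\big]\le2\,\mathbb E[h^2\mid s]. \tag{10}$$

Let $f$ be bounded and Lipschitz, and put $f_u(x)=\inf_y\{f(y)+|x-y|^2/(2u)\}$. This function is Lipschitz in $(u,x)$ and satisfies $\partial_uf_u=-\frac12|\nabla f_u|^2$ almost everywhere. Take norms in $L^2(p_s)$. Since $1+uh\ge\frac12$ and $h$ is centered, the Poincaré inequality gives, for almost every $u\in[0,1]$,
$$\frac d{du}\int f_u(1+uh)p_s\le-\tfrac14\|\nabla f_u\|_2^2+\|\nabla f_u\|_2\|h\|_2\le\|h\|_2^2 .$$
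Hence $\int f_1(1+h)p_s-\int fp_s\le\|h\|_2^2$. By Kantorovich duality, the supremum of the left side over $f$ is half the optimal quadratic cost. This proves (10).

Since $s$ is shared, $g(w,\tilde z)-g(w,z)=n(\tilde z)-n(z)$. Its mean is $\mathbb E[hn]=v$. By (10), its second moment is at most $2B^2\mathbb Eh^2\le4\Lambda|v|^2$. ∎

## E Proof of Lemma 3.6

Set $N=\lceil4\Lambda\log(16d/\delta')\rceil$ and $\beta=1+2\eta L_1+8\eta^2L_2^2$. Call a quantity *moderate* if it is at most
$$\exp\big(C(1+\eta L_1\Lambda)\log(\Theta/\delta')\big).$$
Both $N$ and $\beta^N$ are moderate, because $\Lambda\le\Theta^4$ and $\eta^2L_2^2\Lambda\le1/900$.

Run (1) from $w$. Let $H_t,A_t$ be the derivatives of $g$ at $(W_t,z_t)$, and put $J_t=I-\eta H_t$. Since $\eta L\le\frac12$, we have $\|J_t^{-1}\|\le2$. We drop the index $t$ where convenient. The identities
$$J^{-1}-I=\eta HJ^{-1}=\eta J^{-1}H=\eta H+\eta^2HJ^{-1}H$$
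give
$$|J^{-\top}v|^2\le|v|^2+2\eta\langle v,Hv\rangle+4\eta^2|Hv||H^\top v|+4\eta^2|H^\top v|^2 .$$
Thus, conditionally on the past, $\mathbb EJ^{-1}J^{-\top}\preceq\beta I$. Direct expansion also gives $\mathbb EJ^\top J\preceq\beta I$.

**Step 1: the data can move the iterate in every direction.** Let $D_t$ be the derivative of $W_t$ with respect to $(\xi_0,\dots,\xi_{t-1})$. It is a $d\times tq$ matrix, and $D_{t+1}=[\,J_tD_t,\ -\eta A_t\,]$. Define
$$\lambda_t=\frac{\eta^2B^2}{32}\Big(\frac{1-1/(4\Lambda)}{\beta}\Big)^t,\qquad\Phi_t=\operatorname{tr}\big(I+D_tD_t^\top/\lambda_t\big)^{-1}.$$
Then $\Phi_0=d$. We show that, conditionally on the past,
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac1{4\Lambda}\Big)\Phi_t. \tag{11}$$

The ridge regression identity gives
$$\Phi_t=\min_U\big\{\|I-D_tU\|_F^2+\lambda_t\|U\|_F^2\big\}.$$
At the minimizer $U$, the residual $G=I-D_tU=(I+D_tD_t^\top/\lambda_t)^{-1}$ is symmetric. Put $Q=AA^\top/B^2$ and $p=\langle G,QG\rangle$, using the Frobenius inner product. Since $0\preceq Q\preceq I$, we have $\|QG\|_F^2\le p$. By (2), $\mathbb Ep\ge\|G\|_F^2/\Lambda$.

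At time $t+1$, use the candidate
$$U'=\begin{bmatrix}U\\-A^\top G/(\eta B^2)\end{bmatrix}J^{-1}.$$
Its penalty satisfies
$$\lambda_{t+1}\mathbb E\|U'\|_F^2\le\Big(1-\frac1{4\Lambda}\Big)\lambda_t\|U\|_F^2+\frac18\mathbb Ep. \tag{12}$$
Its residual is
$$I-D_{t+1}U'=(J-Q)GJ^{-1}=(I-Q)G+E,\qquad E=\eta\big((I-Q)GH-HG\big)J^{-1}.$$
Let $a=\eta L_2\|G\|_F$. Each of $\eta\|GH\|_F$, $\eta\|HG\|_F$ and $\eta\|GH^\top\|_F$ has second moment at most $a^2$. In particular, $\mathbb E\|E\|_F^2\le16a^2$.

Because $G$ is symmetric, $\langle G,GH-HG\rangle=0$. Therefore
$$\langle G,E\rangle=\eta^2\big\langle GH^\top J^{-\top},\,GH-HG\big\rangle-\eta\big\langle QG,\,GHJ^{-1}\big\rangle ,$$
which gives $\mathbb E\langle G,E\rangle\le4a^2+2a\sqrt{\mathbb Ep}$. We also have $\mathbb E|\langle QG,E\rangle|\le4a\sqrt{\mathbb Ep}$ and $\|(I-Q)G\|_F^2\le\|G\|_F^2-p$. Altogether,
$$\begin{aligned}\mathbb E\|I-D_{t+1}U'\|_F^2&\le\|G\|_F^2-\mathbb Ep+12a\sqrt{\mathbb Ep}+24a^2\\&\le\|G\|_F^2-\tfrac12\mathbb Ep+96a^2 .\end{aligned}$$
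Add (12), and use $96a^2\le\|G\|_F^2/(8\Lambda)$ and $\mathbb Ep\ge\|G\|_F^2/\Lambda$. This proves (11).

It follows that $\Pr(\Phi_N\ge\frac12)\le2de^{-N/(4\Lambda)}\le\delta'/8$. When $\Phi_N<\frac12$, the $d$-th singular value of $D_N$ satisfies $s_d(D_N)>\sqrt{\lambda_N}$. The quantity $1/\lambda_N$ is moderate.

**Step 2: localization.** Let $J_{u,t}=J_{t-1}\cdots J_u$, with $J_{t,t}=I$, and put $\Xi=\max_{u\le t\le N}\|J_{u,t}\|$. We have $\mathbb E\|J_{u,t}\|_F^2\le d\beta^N$. Hence $\Pr(\Xi>\Xi_0)\le\delta'/8$ for the moderate number $\Xi_0=(8(N+1)^2d\beta^N/\delta')^{1/2}$.

Fix $s_0,\dots,s_{N-1}$, and regard all quantities as functions of $\xi\in\mathbb R^{Nq}$. With $\varphi(x)=\min(1,\max(0,x))$, define the cutoff
$$\chi=\varphi\big(2s_d(D_N)/\sqrt{\lambda_N}-1\big)\,\varphi\big(2-\Xi/\Xi_0\big).$$
Averaging over all the data, $\Pr(\chi<1)\le\delta'/4$.

Consider the open set where $\Xi<3\Xi_0$ and $s_d(D_N)>\sqrt{\lambda_N}/3$. It contains the support of $\chi$. The blocks of $D_t$ are $-\eta J_{u+1,t}A_u$, so $\|D_t\|\le3\Xi_0\eta B\sqrt N$ there. Almost everywhere on this set, the derivatives of $J_t$ and $A_t$ in any unit direction have norms at most $\eta K(1+\|D_t\|)$ and $K(1+\|D_t\|)$, respectively. The product rule
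$$\partial J_{u,t}=\sum_{j=u}^{t-1}J_{j+1,t}(\partial J_j)J_{u,j}$$
then shows that $J_{u,t}$, $D_N$ and $\chi$ have moderate derivatives there.

For $v\in\mathbb R^d$, define
$$V=\chi\,D_N^\top(D_ND_N^\top)^{-1}v,$$
extended by zero outside that set. This is a bounded Lipschitz vector field, and $D_NV=\chi v$. Its supremum and its Lipschitz constant are at most moderate multiples of $|v|$.

**Step 3: integration by parts.** Let $f:\mathbb R^d\to[0,1]$ be smooth with bounded gradient. With divergences taken in $\xi$,
$$\chi\,\partial_vf(W_N)=\operatorname{div}\big(f(W_N)V\big)-f(W_N)\operatorname{div}V .$$
Apply Assumption 2.1 to each of the $N$ blocks of $\xi$. This gives
$$\big|\mathbb E[\chi\,\partial_vf(W_N)]\big|\le N\mathcal I\sup|V|+Nq\operatorname{Lip}(V)\le M_0|v|$$
for a moderate number $M_0$. The same bound holds for every translate of $f$. Integrating along a segment and then removing $\chi$ yields
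$$|\mathbb Ef(W_N+v)-\mathbb Ef(W_N)|\le M_0|v|+\delta'/4 .$$
Such functions $f$ suffice to compute TV. Let $\zeta\sim\mathcal N(0,I_d)$ be independent of the data, and let $\tau=\delta'/(8M_0\sqrt d)$. Averaging over $v=\tau\zeta$ gives
$$\mathrm{TV}(W_N,W_N+\tau\zeta)\le3\delta'/8 .$$
The same holds for the run $W'$ started at $w'$.

Finally, drive $W$ and $W'$ with the same data. The bound $\mathbb EJ^\top J\preceq\beta I$, integrated along segments in $\mathcal W$, gives $\mathbb E|W_N-W_N'|\le\beta^{N/2}|w-w'|$. Hence
$$\mathrm{TV}(W_N+\tau\zeta,W_N'+\tau\zeta)\le\beta^{N/2}|w-w'|/\tau .$$
This is at most $\delta'/4$ when $|w-w'|\le r:=\delta'\tau\beta^{-N/2}/4$. The number $1/r$ is moderate, and the triangle inequality finishes the proof. ∎

## F Proof of Lemma 3.7

Write $h=\mathrm{Hel}(\mu_0,\mu_M)$. We may assume $h>\delta$. Let $\bar\mu=(\mu_0+\mu_M)/2$. For any law $\mu$, let $p_\mu$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\bar\mu$. Put
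$$u=\frac{\sqrt{p_{\mu_0}}-\sqrt{p_{\mu_M}}}{h},\qquad F(\mu)=\int u\sqrt{p_\mu+\delta^2}\,d\bar\mu .$$
Then $\int u^2d\bar\mu=1$ and $|u|\le\sqrt2/\delta$. For $x,y\ge0$,
$$\big|\sqrt{x+\delta^2}-\sqrt{y+\delta^2}\big|\le\min\Big\{|\sqrt x-\sqrt y|,\ \frac{|x-y|}{2\delta}\Big\}.$$
Consequently,
$$|F(\mu)-F(\mu')|\le\min\big\{\mathrm{Hel}(\mu,\mu'),\ \sqrt2\,\mathrm{TV}(\mu,\mu')/\delta^2\big\}.$$
Since $0\le\sqrt{x+\delta^2}-\sqrt x\le\delta$, we also have $F(\mu_0)-F(\mu_M)\ge h-\delta$. Summing the increments of $F$ along the chain proves the lemma. ∎

## G Examples

**Least squares with an arbitrary design.** Let $|x|\le r_x$ and $\lambda I\preceq\mathbb Exx^\top\preceq\kappa\lambda I$. The law of $x$ may have finite support. Let $y=f(x)+\tau\xi$, where $\mathbb Ef(x)^2<\infty$, $\tau>0$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Take $s=x$ and $g=(\langle x,w\rangle-y)x$. Then $H=xx^\top$ and $A=-\tau x$, so the assumptions hold on $\mathbb R^d$ with
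$$K=0,\quad L=r_x^2,\quad L_1=\kappa\lambda,\quad L_2^2=r_x^2\kappa\lambda,\quad\sigma^2=\tau^2\lambda,\quad\Lambda=r_x^2/\lambda .$$
For $\eta\le1/(30r_x^2\sqrt\kappa)$, we may take $\varepsilon=\frac1{30}$ and $\rho^2=1-\eta\lambda$. In this range, $\Lambda(1+\eta L_1\Lambda)\le1/(\eta\lambda)$. Corollary 3.3 therefore gives the mixing time
$$O\Big(\frac1{\eta\lambda}\log\frac{\Theta(1+D)}{\delta}\Big).$$

**Multiclass logistic regression.** Suppose there are $k\ge3$ classes, each of positive probability, with class $k$ as the reference. Let the features $x\in\mathbb R^q$ be bounded, with class-conditional laws that satisfy Assumption 2.1 after rescaling. Take $s$ to be the class. The parameter dimension is $(k-1)q$, while each gradient lies on one of $k$ smooth images of $\mathbb R^q$. Every one-step transition is therefore singular.

Outside the support of the data, replace $x$ in the definition of $g$ by a bounded smooth function of $x$ with bounded derivatives. With weight decay and a small enough step size, a large closed ball $\mathcal W$ is invariant, and the derivative bounds hold on it.

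It remains to check the covariance. Suppose it vanishes at some $w$ in a direction $(v_1,\dots,v_{k-1})$, and let $\pi_c(x)$ be the predicted class probabilities. Then for each class $y$, the function
$$x\mapsto\sum_{c<k}\big(\pi_c(x)-\mathbf 1_{\{y=c\}}\big)\langle v_c,x\rangle$$
is constant on a set of positive Lebesgue measure. It is analytic, so it is constant everywhere. Subtracting the functions for $y=c$ and $y=k$ shows that $v_c=0$ for every $c$. Continuity and compactness of $\mathcal W$ then give $\sigma>0$, and Theorem 3.2 applies for all sufficiently small $\eta$.
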